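\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{conj}{HPC Conjecture}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pair}[1]{\left\Vert #1\right\Vert_{\mathrm{pair}}}
\newcommand{\rp}{r_{\mathrm{poly}}}
\newcommand{\cum}{\mathrm{cum}}

\title{Breaking the Curse of Dimensionality in Polynomial Time:\\
The Computational Price of Compositionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rates at which deep networks learn compositions of smooth functions are
proved for global minimizers of a non-convex loss. We ask which of these rates
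an algorithm can reach in time polynomial in the sample size $N$. For
$f=h\circ g$ with both maps unknown, we show that a semidefinite program attains
the minimax rate, up to logarithms, if $h$ is twice differentiable, $g(x)$ has a
bounded density, and that rate is no faster than $N^{-1/2}$. If $h$ is three
times differentiable, any input distribution is allowed. For deeper compositions
the program attains an explicit exponent that involves a sum over the layers,
whereas the minimax exponent involves only the hardest layer. We prove a matching
lower bound at every depth, under the hypergraph planted clique conjecture and
unconditionally for low-degree polynomials. It applies, for example, when each
inner map is three times differentiable and at least halves the dimension. As a
result, computation multiplies the ratio of dimension to smoothness that governs
the rate by at most $1+\ln d_{0}$, for $d_0$ the input dimension, and a
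logarithmic factor is sometimes necessary.
\end{abstract}

\section{Introduction}

A common explanation for the success of deep networks in high dimension is that
they exploit compositional structure. The statistical side of this explanation is
well understood: a composition of smooth functions can be estimated at the rate
of its hardest component, by penalized least squares \citep{HM07}, by model
selection \citep{BB14}, or by networks of a suitable size
\citep{SH20,KL21,NL26}. \citet{JCW25} obtained nearly the same rates for
infinitely wide networks with a norm penalty. They study chains
$f_L\circ\cdots\circ f_1$ in which very smooth maps lower the dimension before
rougher ones are applied, and interpret the smooth maps as quotients by unknown
symmetries.

All of these guarantees concern the global solution of a non-convex problem.
\citet{JCW25} name this as the first limitation of their theorem. Their
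experiments nevertheless suggest that, for $h\circ g$, ordinary training reaches
the slower of the minimax rate and $N^{-1/2}$. This raises a question that comes
before any analysis of gradient descent: can \emph{any} efficient algorithm reach
these rates?

Efficient methods are known for special inner maps, such as linear maps, certain
polynomials \citep{WNL24}, and projections onto a curve or a manifold
\citep{WM24,WM26}. They rely on conditions that make the inner map identifiable.
For a general scalar inner map and smoothness at most two, \citet{JLT09} find the
optimal rates in the uniform norm by adapting to the local structure of $f$. A
local method has to learn $h$ again in every neighborhood, so in general it misses
the minimax rate in $L_2$. We know of no published polynomial-time estimator that
is minimax over all compositions of two unknown smooth maps.

\subsection{Contribution}

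Let $f_\ell:\R^{d_{\ell-1}}\to\R^{d_\ell}$ have smoothness $\nu_\ell$, and let
$r_\ell=d_{\ell-1}/\nu_\ell$. The minimax test error is
$N^{-2/(2+r_{\max})}$, where $r_{\max}=\max_\ell r_\ell$. We show that for
polynomial-time algorithms the role of $r_{\max}$ is played by
\begin{equation}\label{eq:rpoly}
\rp=\max_\ell\,\max\{r_\ell,s_\ell\},\qquad
s_\ell=\frac1{\nu_\ell}\left[\sum_{i<\ell}\frac{d_{i-1}-d_i}{\nu_i}
+\frac{d_{\ell-1}}2\left(1+\frac1{\nu_{\ell-1}}\right)\right],
\end{equation}
with $\nu_0=\infty$.

We first define a norm that a semidefinite program (SDP) can minimize, and prove a
generalization bound for it (Theorem~\ref{thm:gen}). We then bound this norm on
approximations of any composition (Theorem~\ref{thm:approx}). Together they give
the rate $N^{-2/(2+\max\{2,\rp\})}$ (Theorem~\ref{thm:rate}). No
identifiability, monotonicity or genericity is assumed. For two layers and
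$\nu_2\ge2$ we have $\rp=r_{\max}$, so we obtain exactly the rate that
\citet{JCW25} observed.

Finally we show that, under a condition relating the smoothness of an inner map to
its drop in dimension, $\rp$ cannot be improved
(Theorem~\ref{thm:lower}). One unknown symmetry can thus be learned at no
computational price when the outer function is twice differentiable. In a
hierarchy of symmetries, the prices of the layers add up.

\section{Compositions of H\"older Functions}

Fix dimensions $d_0>d_1>\dots>d_{L-1}\ge d_L=1$, smoothness levels
$\nu_1\ge\dots\ge\nu_L\ge1$ and a radius $R\ge1$. We write
$\|\phi\|_{C^\nu}\le R$ if the derivatives of $\phi$ of order less than $\nu$ are
bounded by $R$, and those of order $\lceil\nu\rceil-1$ are H\"older with exponent
$\nu+1-\lceil\nu\rceil$ and constant $R$. The class $\mathcal F$ consists of all
\[
f=f_{L:1}=f_L\circ\cdots\circ f_1,\qquad
f_\ell:\R^{d_{\ell-1}}\to\R^{d_\ell},\qquad \|f_\ell\|_{C^{\nu_\ell}}\le R .
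\]

\begin{rem}
Every chain of H\"older maps of smoothness at least one fits this form. If
$d_\ell\ge d_{\ell-1}$ or $\nu_{\ell+1}>\nu_\ell$, merge the layers $\ell$ and
$\ell+1$; this does not increase $r_{\max}$. Vector outputs can be treated one
coordinate at a time.
\end{rem}

\subsection{Learning Setup}

We observe $N$ independent pairs $(x,y)$ with $y=f(x)+\xi$. The input $x$ has an
unknown distribution $\pi$ on $[0,1]^{d_0}$, and
\[
\E[\xi\mid x]=0,\qquad \E\big[e^{\xi^2/(8\sigma^2)}\mid x\big]\le2
\]
for a known $\sigma$ with $1\le\sigma^2\le N$. This covers
$\mathcal N(0,\sigma^2)$ noise, noise bounded by $2\sigma$, and noiseless labels.
The test error is $\mathcal L(\hat f)=\E(\hat f(x)-f(x))^2$, where the expectation
includes the sample. A \emph{polynomial-time estimator} is a randomized algorithm
that computes $\hat f(x)$ from the sample and $x$ in time $N^C$.

Some statements use the following condition, which is also used in the proof of
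Theorem~5 of \citet{JCW25}:
\begin{equation}\tag{D}
\text{for $1\le\ell<L$, the law of $f_{\ell:1}(x)$ has a density bounded by $R$.}
\end{equation}

Constants $C$ may depend on $L$, $R$, the $d_\ell$ and the $\nu_\ell$. The symbol
$\lesssim$ hides such a constant and a power of $\log N$.

In all lower bounds $R$ exceeds a constant that depends on the $d_\ell$ and
$\nu_\ell$. Then $\mathcal F$ contains $x_1+\phi(x_1,\dots,x_{d_{\ell-1}})$ for
every $\phi$ of small $C^{\nu_\ell}$ norm, and (D) holds for uniform $\pi$. So no
estimator, efficient or not, improves on $N^{-2/(2+r_{\max})}$ \citep{St82}.

\section{Generalization Bound for a Convex Relaxation}

To see the idea, take $f=h\circ g$ and a target accuracy. Cut the input space into
$P$ patches, on each of which $g$ is described by a bounded number of
coefficients. Suppose that $h$ has $M$ coefficients, of which each patch sees $m$.

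On one patch there are only polynomially many candidates for $g$. Fitting each
patch separately is therefore fast, but it uses $Pm$ degrees of freedom. Sharing
$h$ between the patches needs only about $M+P$, but there are exponentially many
joint candidates. Our relaxation searches over \emph{pairs} of patches, and it
pays $M+P\sqrt m$.

\subsection{Local Charts}

Fix an integer $\mu\ge L+\nu_1+1$, a large constant $C_0$, and
$J=\lceil\log_2N\rceil$. Let $B$ be the tensor-product cardinal B-spline of degree
$\mu+1$, and let $B_{j,c}(z)=B(2^jz-c)$ for integer vectors $c$. A \emph{spline of
level $j$} is a combination of the $B_{j,c}$ with bounded scalar or vector
coefficients.

A \emph{chart} consists of a layer $\ell\le L$, a level $0\le j\le J$, a set
$I\subset\{1,\dots,\ell-1\}$, and, for each $i<\ell$:
\begin{itemize}
\item a level $t_i\le j$ and a half-open dyadic cube
$Q_i\subset[-C_0,C_0]^{d_{i-1}}$ of side $2^{-t_i}$;
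\item a spline $\phi_i^0:\R^{d_{i-1}}\to\R^{d_i}$ of level $t_i$ and, if $i\in I$,
a second one $\phi_i^1$ of level $t_i-1$.
\end{itemize}
These splines may only use B-splines supported within distance $C_02^{-t_i}$ of
$Q_i$, and their coefficients have entries in $2^{-\mu J}\Z\cap[-C_0,C_0]$. Hence
there are at most $N^C$ charts. The \emph{patch} of a chart is
\[
U=\{x:\ \phi^0_{i-1}\circ\cdots\circ\phi^0_1(x)\in Q_i\ \text{ for all }i<\ell\}.
\]
Given inputs $x_1,\dots,x_N$, its \emph{feature matrix} has the entries
\[
Z_{a,(\ell,c)}=\one[x_a\in U]\sum_{S\subset I}(-1)^{|S|}
B_{j,c}\left(\phi_{\ell-1}^{\one[\ell-1\in S]}\circ\cdots\circ
\phi_1^{\one[1\in S]}(x_a)\right),
\]
and it vanishes on the columns $(\ell',c)$ with $\ell'\neq\ell$.

For each chart and each $\tau\in\{0,\dots,N\}$, split $Z$ into two matrices. One
keeps the columns with more than $\tau$ non-zero entries, and the other keeps the
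rest. Let $\mathcal Z$ be the set of all matrices obtained in this way. It
includes every $Z$ itself.

\subsection{The Pair Norm}

The \emph{atoms} are the $N\times N$ identity and the non-zero matrices
$A=\frac12(ZZ'^T+Z'Z^T)$ with $Z,Z'\in\mathcal Z$. An atom costs
$\mathrm{cost}(A)=\sum_a|A_{aa}|+\|A\|_F$. For $u\in\R^N$ define
\[
\pair{u}^2=\min\left\{\sum_Ac_A\,\mathrm{cost}(A):\ c_A\ge0,\quad
uu^T\preceq\sum_Ac_AA\right\}.
\]
For a function $F$, we write $\pair F$ for the norm of $(F(x_a))_{a\le N}$.

The estimator is as follows. Assume $N=2n$. Discard the last $n$ labels, and
replace the input at a uniformly random position $a^*>n$ by the test point $x$.
Let $\hat u$ minimize, up to an error $1/N$,
\begin{equation}\label{eq:estimator}
\frac1n\sum_{a\le n}(u_a-y_a)^2+\lambda\pair u
\quad\text{over }u\in[-2R,2R]^N,\qquad\lambda=\frac{\sigma\log^2N}{N}.
\end{equation}
Return $\hat f(x)=\hat u_{a^*}$.

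\begin{thm}\label{thm:gen}
The estimator $\hat f$ runs in polynomial time. For every $\pi$ and every fixed
function $F:[0,1]^{d_0}\to[-2R,2R]$,
\[
\mathcal L(\hat f)\le\|F-f\|_\infty^2+\frac{\sigma\log^2N}{N}\,\E\pair F+\frac CN .
\]
\end{thm}

The matrix $\sum_Ac_AA$ is a learned kernel. Learning kernels by semidefinite
programming is due to \citet{La04}, and the analysis by Rademacher chaos to
\citet{YC10}. Our atoms are single blocks of a kernel, and only their sum has to be
positive semidefinite, as in the relaxation of sparse PCA by \citet{dA07}.
Comparing patches two at a time is the idea behind non-local means \citep{BCM05}.

\section{Breaking the Curse of Dimensionality in Polynomial Time}

To resolve $f_\ell$ at a spatial scale $\delta$, we will need
$P=\delta^{-p_\ell}$ patches, each of which sees $m=\delta^{-q_\ell}$ coefficients
of $f_\ell$, where
\[
p_\ell=\sum_{i<\ell}d_{i-1}\left(\frac1{\nu_i}-\frac1{\nu_{i-1}}\right),\qquad
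q_\ell=d_{\ell-1}\left(1-\frac1{\nu_{\ell-1}}\right).
\]
Set $s_\ell(\theta)=(p_\ell+\theta q_\ell)/\nu_\ell$. Summation by parts shows that
$s_\ell(\frac12)$ is the number $s_\ell$ of \eqref{eq:rpoly}.

\begin{thm}\label{thm:approx}
Let $\theta=\frac12$ if (D) holds, and $\theta=\frac23$ otherwise. Let
$r=\max\{2,r_{\max},\max_\ell s_\ell(\theta)\}$. For every $f\in\mathcal F$ and
$\epsilon\in[1/N,1]$ there is a function $F$ with
\[
\|F-f\|_\infty\lesssim\epsilon,\qquad \E\pair F\lesssim\sqrt N\,\epsilon^{1-r/2}.
\]
\end{thm}

The proof writes $f$ as a sum of terms, each of which is linear in one spline at a
fine scale and depends on the earlier layers only through coarser scales. It is
modeled on the paracomposition of \citet{Al86}.

Now take $\epsilon=(\sigma^2/N)^{1/(2+r)}$. If $\|F-f\|_\infty\le R$, then
Theorem~\ref{thm:gen} applies to $F$. Otherwise $1\lesssim\epsilon$, and the
trivial bound $\mathcal L(\hat f)\le9R^2$ suffices. This proves our upper bound.

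\begin{thm}\label{thm:rate}
With $r$ as in Theorem~\ref{thm:approx}, the polynomial-time estimator
\eqref{eq:estimator} satisfies
\begin{equation}\label{eq:rate}
\mathcal L(\hat f)\lesssim\left(\frac{\sigma^2}{N}\right)^{\frac2{2+r}}
\end{equation}
uniformly in $f\in\mathcal F$, $\pi$ and $1\le\sigma^2\le N$. Under (D) we have
$r=\max\{2,\rp\}$.
\end{thm}

\subsection{Symmetry Learning}

Let $f=h\circ g$, with ratios $r_g=d_0/\nu_g$ and $r_h=d_1/\nu_h$. Then
$s_1(\theta)\le r_g$ and
\[
s_2(\theta)=\frac{r_g}{\nu_h}+\theta\left(1-\frac1{\nu_g}\right)r_h .
\]
This is at most $\max\{r_g,r_h\}$ whenever $\nu_h^{-1}+\theta\le1$.

\begin{cor}\label{cor:two}
Let $L=2$ and $\sigma=1$. Assume that $\nu_h\ge2$ and (D) holds, or that
$\nu_h\ge3$ and $\pi$ is arbitrary. Then, in polynomial time,
\[
\mathcal L(\hat f)\lesssim
N^{-\min\left\{\frac12,\ \frac{2\nu_g}{2\nu_g+d_0},\ \frac{2\nu_h}{2\nu_h+d_1}\right\}} .
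\]
This is the minimax rate whenever $\max\{r_g,r_h\}\ge2$.
\end{cor}

This is the formula that best fits the experiments of \citet{JCW25}. Their theorem
for global minimizers has $d_0+3$ and $d_1+3$ in place of $d_0$ and $d_1$. For
$d_1=1$, the value $s_2(1)=(1+(d_0-1)/\nu_g)/\nu_h$, which corresponds to sharing
nothing between patches, is the ratio found by \citet{JLT09}.

\subsection{The Computational Price of Depth}

We now show that the terms $s_\ell$ are necessary. Consider a vertex set divided
into $\kappa$ parts of size $K$. Under the null hypothesis, each set of $k$
vertices is a hyperedge independently with probability $\frac12$. Under the
alternative, we also choose a uniformly random vertex in each part and add all
$k$-subsets of the chosen vertices. We use the partite form of the hypergraph
planted clique (HPC) conjecture stated by \citet{BB20}; see also \citet{LZ22}.

\begin{conj}
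Fix $k\ge3$. Let $\kappa\to\infty$, with $K$ polynomial in $\kappa$ and
$K/\kappa\to\infty$. Then no randomized polynomial-time test has both error
probabilities tending to zero.
\end{conj}

\begin{thm}\label{thm:lower}
Let $2\le\ell\le L$ be a layer with
\begin{equation}\tag{T}
\nu_{\ell-1}\ge3,\qquad(\nu_{\ell-1}-2)(d_{\ell-2}-d_{\ell-1})\ge d_{\ell-1},
\end{equation}
and let $0<r<s_\ell$. Consider the problems with $f\in\mathcal F$ that satisfy (D).

(1) Under the HPC Conjecture, no polynomial-time estimator satisfies
\eqref{eq:rate} uniformly over these problems and over $1\le\sigma^2\le N$, even if
the noise is Gaussian.

(2) Let $\sigma=1$. There is a $c>0$ such that the following holds for large $N$.
If $\hat f(x)$ is a polynomial of degree at most $N^c$ in the labels, with
coefficients that depend arbitrarily on $x,x_1,\dots,x_N$, then
$\mathcal L(\hat f)\ge cN^{-2/(2+r)}$ on one of these problems.
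\end{thm}

In the hard instances, each inner map shifts one coordinate by a function that is
affine on small cubes. The slope is built digit by digit from secret labels, so it
varies slowly enough for the map to be smooth. The outer function has a secret set
of frequencies. In a fixed, nearly orthonormal system, the coefficients of the
composition are then the indicator of a product set, which is a planted
hyperclique. The last step of the reduction follows \citet{BR13} and \citet{MW15}.
Part (2) uses the method of \citet{SW22}.

\begin{cor}\label{cor:exact}
Assume $\rp\ge2$ and $\nu_{L-1}\ge3$. Assume also that $L=2$, or that
$d_i\le d_{i-1}/2$ for all $i<L$. Under the HPC Conjecture, $\rp$ is the smallest
$r$ for which a polynomial-time estimator satisfies \eqref{eq:rate} uniformly
under (D).
\end{cor}

\begin{proof}
By Theorem~\ref{thm:rate} and the minimax lower bound, it suffices to check (T) at
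each layer with $s_\ell>r_\ell$. This is immediate if the dimensions halve. If
$L=2$, then $s_2>r_2$ means $d_0-d_1>d_1(\nu_1-1)/2$, and (T) follows because
$(\nu_1-1)(\nu_1-2)\ge2$.
\end{proof}

\textbf{Two derivatives are needed:} At the transition $r_g=r_h$ we have
$s_2/r_{\max}=\nu_h^{-1}+\frac12(1-\nu_g^{-1})$. For every $\nu_h<2$ this exceeds
one once $\nu_g$ is large, so the threshold $\nu_h\ge2$ in
Corollary~\ref{cor:two} is sharp. For example, take the dimensions $d_0=15$ and
$d_1=3$ used by \citet{JCW25}, with $\nu_g=5$ and $\nu_h=1$. The minimax exponent
is $2/5$, and the polynomial-time exponent is $10/31$.

\textbf{Hierarchies of symmetries:} Let $d_{\ell-1}=2\nu_\ell=2^{L-\ell+2}$ and
$L\ge3$. This is a version of the hierarchy proposed by \citet{JCW25}. Every ratio
$r_\ell$ equals $2$, so the minimax exponent is $1/2$ at all depths. However
$\rp=(2L+3)/4$, so the polynomial-time exponent is $8/(2L+11)$, which is of order
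$1/\log d_0$. Ignoring the compositional structure gives the exponent $4/(4+d_0)$.

\textbf{The price is at most logarithmic:} That example is the worst case, up to a
constant. Since $1/\nu_i\le r_{\max}/d_{i-1}$, for all $\theta\le1$ we have
\[
s_\ell(\theta)\le r_\ell+\frac1{\nu_\ell}\sum_{i<\ell}\frac{d_{i-1}-d_i}{\nu_i}
\le r_{\max}\left(1+\frac{\ln d_0}{\nu_L}\right).
\]
So for every input distribution, polynomial time achieves \eqref{eq:rate} with
$r\le\max\{2,(1+\ln d_0)\,r_{\max}\}$.

\textbf{Limitations:} The exponent of the running time depends on the dimensions
and the smoothness, and it is large. The estimator is not a practical method, and
we prove no positive result for gradient descent. Like the bounds of
\citet{JCW25}, our upper bound stops at $N^{-1/2}$, so the case $\rp<2$ remains
open. The same threshold limits the convexity phenomenon of \citet{Ja25}. We use
H\"older balls, which are smaller than the $W^{\nu,2}$ balls of \citet{JCW25}.

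The lower bounds need noisy labels. The reduction in Theorem~\ref{thm:lower}(1)
lets $\sigma$ grow as a power of $N$, so at a constant noise level we only have
part (2). We do not determine the exponent when (T) or (D) fails.

\section{Conclusion}

For the composition of two smooth maps, the rates known for global minimizers can
be reached in polynomial time, down to $N^{-1/2}$, once the outer map has two
derivatives. For deep hierarchies, the minimax rate overstates what an efficient
algorithm can do. In the range covered by Corollary~\ref{cor:exact} the right
ratio is $\rp$, and the dimension that it loses is only logarithmic.

\newpage
\appendix

The proofs are organized in five sections:
\begin{enumerate}
\item Section~\ref{app:gen} gives the properties of the pair norm and proves
Theorem~\ref{thm:gen}.
\item Section~\ref{app:scales} splits a composition according to its finest scale.
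\item Section~\ref{app:approx} bounds the pair norm of each piece and proves
Theorem~\ref{thm:approx}.
\item Section~\ref{app:hard} constructs the hard compositions.
\item Section~\ref{app:lower} proves Theorem~\ref{thm:lower}.
\end{enumerate}

\section{Generalization Bound for the Pair Norm}\label{app:gen}

The pair norm is finite, because the identity is an atom, and it is homogeneous.
The triangle inequality follows from
$(u+v)(u+v)^T\preceq uu^T/t+vv^T/(1-t)$ by optimizing over $t\in(0,1)$.

\begin{lem}\label{lem:dual}
Let $\rho\in\R^N$ have independent uniform signs on a fixed set of coordinates, and
zeros elsewhere. With probability at least $1-N^{-4}$, we have
$\langle\rho,u\rangle\le C\sqrt{\log N}\pair u$ for all $u$.
\end{lem}

\begin{proof}
Let $A$ be an atom and $t\ge1$. By the Hanson--Wright inequality \citep{RV13},
$\rho^TA\rho\le\sum_a|A_{aa}|+Ct\|A\|_F$ with probability at least $1-2e^{-t}$.
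There are at most $N^C$ atoms. So with the stated probability,
$\rho^TA\rho\le C\log N\cdot\mathrm{cost}(A)$ for all of them. Finally,
$uu^T\preceq\sum c_AA$ implies $\langle\rho,u\rangle^2\le\sum c_A\,\rho^TA\rho$.
\end{proof}

\begin{lem}\label{lem:share}
Let $Z_1,\dots,Z_P\in\mathcal Z$ be supported on disjoint sets of rows, and let
$Z=\sum_iZ_i$. For every vector $w$,
\[
\pair{Zw}^2\le\|w\|_2^2\left(2\|Z\|_F^2
+P\Big(\sum_{i\ne i'}\|Z_iZ_{i'}^T\|_F^2\Big)^{1/2}\right).
\]
\end{lem}

\begin{proof}
We have $Zww^TZ^T\preceq\|w\|_2^2\,ZZ^T
=\|w\|_2^2\sum_{i,i'}\frac12(Z_iZ_{i'}^T+Z_{i'}Z_i^T)$. A term with $i=i'$ costs at
most $2\|Z_i\|_F^2$. A term with $i\ne i'$ has zero diagonal, so it costs at most
$\|Z_iZ_{i'}^T\|_F$. Apply Cauchy--Schwarz to the terms of the second kind.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
(1) \emph{Running time.} Each feature matrix has at most $C$ non-zero entries per
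row, so the atoms can be listed in polynomial time. By the Schur complement and
the AM--GM inequality,
\[
\pair u=\min\left\{\frac12\Big(t+\sum_Ac_A\,\mathrm{cost}(A)\Big):\ c_A\ge0,\
\begin{pmatrix}\sum_Ac_AA&u\\u^T&t\end{pmatrix}\succeq0\right\}.
\]
So \eqref{eq:estimator} is an SDP of polynomial size. Normalize the atoms to cost
one. Since the identity is an atom, we may bound all variables by $N^C$, and the
feasible set contains a ball of radius $N^{-C}$. The ellipsoid method
\citep{GLS88} then finds a $1/N$-minimizer in polynomial time.

To work with finitely many bits, one can first round the inputs to multiples of
$2^{-J}$ and the labels to multiples of $N^{-2}$. This changes the bounds by
$O(1/N)$, because $f$ is Lipschitz and (D) is only used on sets of side at least
$2^{-J}$. We ignore this rounding below.

(2) \emph{Test error.} For the analysis, give labels to all $N$ inputs, including
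the test point. The resulting pairs are i.i.d.\ and independent of $a^*$. Put
$\varphi_a(t)=t^2-2y_at$ and
\[
L_1(u)=\frac1n\sum_{a\le n}\varphi_a(u_a),\qquad
L_2(u)=\frac1n\sum_{a>n}\varphi_a(u_a).
\]
The vector $\hat u$ depends neither on $a^*$ nor on the last $n$ labels. Hence
$\E L_2(\hat u)=\mathcal L(\hat f)-\E f(x)^2$. Comparing $\hat u$ with
$(F(x_a))_a$ in \eqref{eq:estimator} gives
\[
\E\big[L_1(\hat u)+\lambda\pair{\hat u}\big]
\le\|F-f\|_\infty^2-\E f(x)^2+\lambda\,\E\pair F+1/N .
\]
It remains to show that $\E\sup_u[L_2(u)-L_1(u)-\lambda\pair u]\le C/N$, where $u$
ranges over $[-2R,2R]^N$.

Permuting the inputs and the coordinates of $u$ in the same way does not change
$\pair u$. We may therefore swap the pairs $a$ and $n+a$ independently with
probability $\frac12$. This bounds the expectation by a sum of two terms, one for
each half of the sample, of the form
\[
\E\sup_u\Big[\frac1n\sum_a\rho_a\varphi_a(u_a)-\frac\lambda2\pair u\Big]
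\le\E\sup_u\Big[\frac Vn\langle\rho,u\rangle-\frac\lambda2\pair u\Big].
\]
Here $\rho$ has uniform signs on that half, and $V=4R+2\max_a|y_a|$ bounds the
Lipschitz constants of the $\varphi_a$. The inequality is the contraction principle
in the form that allows an arbitrary additive function of $u$ \citep{MZ03}.

With probability $1-2N^{-4}$, we have $V\le C\sigma\sqrt{\log N}$ and the event of
Lemma~\ref{lem:dual} holds. For large $N$ the last supremum is then zero. It is
always at most $2RV$, so by Cauchy--Schwarz the remaining event contributes at most
$C\sigma\sqrt{\log N}\,N^{-2}\le C/N$.
\end{proof}

\section{Splitting a Composition by its Finest Scale}\label{app:scales}

We use the following standard facts \citep[see][]{DP88}. A spline of level $j$ is
$C^\mu$, is a polynomial on each dyadic cube of side $2^{-j}$, and is also a spline
of level $j+1$. Its coefficients are bounded by $C$ times its supremum. There are
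linear operators $\Pi_j$ into the splines of level $j$ such that
\[
\|\Pi_j\phi\|_\infty\le C\|\phi\|_\infty,\qquad
\|\phi-\Pi_j\phi\|_\infty\le C2^{-j\nu}|\phi|_{C^\nu}\quad(1\le\nu\le\mu),
\]
where $|\phi|_{C^\nu}$ is the seminorm of top order.

For $0\le j\le J$, let $f_i^j$ be $\Pi_jf_i$ with its coefficients rounded to
$2^{-\mu J}\Z$. Then $\|f_i^j-f_i\|_\infty\le C2^{-j\nu_i}$. Since $f_i$ is
Lipschitz, $f_i^j$ varies by at most $C2^{-j}$ on a dyadic cube of side $2^{-j}$.
Markov's inequality for polynomials on each such cube gives
\begin{equation}\label{eq:markov}
\|\nabla^mf_i^j\|_\infty\le C2^{j(m-1)}\ \ (1\le m\le\mu),\qquad
\|\nabla^m(f_i^j-f_i^{j-1})\|_\infty\le C2^{j(m-\nu_i)}\ \ (0\le m\le\mu).
\end{equation}
We will use the dilation $D_t\phi(z)=2^t\phi(2^{-t}z)$, which satisfies
$D_t(\phi\circ\psi)=D_t\phi\circ D_t\psi$. By \eqref{eq:markov}, if $j\le t$ then
the derivatives of $D_tf_i^j$ of orders $1,\dots,\mu$ are bounded by $C$. We write
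$G_\ell^j=f_{\ell-1}^j\circ\cdots\circ f_1^j$, so that $G_1^j$ is the identity.

\begin{lem}\label{lem:split}
There are scalar splines $\psi_{\ell,j}$ of level $j$ on $\R^{d_{\ell-1}}$ such that
\[
\|\psi_{\ell,j}\|_\infty\lesssim2^{-j\nu_\ell},\qquad
\Big\|f-\sum_{\ell=1}^L\sum_{j=0}^J\psi_{\ell,j}\circ G_\ell^j\Big\|_\infty
\lesssim\frac1N .
\]
\end{lem}

\begin{proof}
Call $\phi:\R^{d_{\ell-1}}\to\R$ \emph{$\ell$-regular} if there are splines
$\psi_j$ of level $j$ with $\|\psi_j\|_\infty\lesssim2^{-j\nu_\ell}$ and
$\|\phi-\sum_{j=0}^J\psi_j\|_\infty\lesssim1/N$. Taking
$\psi_j=(\Pi_j-\Pi_{j-1})\phi$, with $\Pi_{-1}=0$, shows that it is enough to have
\begin{equation}\label{eq:regular}
\|\phi\|_\infty\lesssim1\quad\text{and}\quad
\|\phi-\Pi_j\phi\|_\infty\lesssim2^{-j\nu_\ell}\ \text{ for all }j\le J .
\end{equation}
In particular $f_L$ is $L$-regular. Also $\|f-f_L\circ G_L^J\|_\infty\le C/N$. So it
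suffices to show, by induction on $\ell$, that $\phi\circ G_\ell^J$ has an
expansion of the stated form for every $\ell$-regular $\phi$. The case $\ell=1$ is
the definition.

Let $\ell>1$, and put
$\Psi_{j,i}=\psi_j\circ f_{\ell-1}^j\circ\cdots\circ f_{i+1}^j$. We telescope first
over the layers and then over the levels:
\[
\psi_j\circ G_\ell^J=\psi_j\circ G_\ell^j
+\sum_{i<\ell}\ \sum_{t=j+1}^J\chi_{j,i,t}\circ G_i^J,\qquad
\chi_{j,i,t}=\Psi_{j,i}\circ f_i^t-\Psi_{j,i}\circ f_i^{t-1}.
\]
The first term has the required form. We claim that $\chi=\chi_{j,i,t}$ is
$i$-regular. With $e=D_t(f_i^t-f_i^{t-1})$,
\[
D_t\chi=\int_0^1\big\langle(\nabla D_t\Psi_{j,i})\circ(D_tf_i^{t-1}+\tau e),\
e\big\rangle\,d\tau .
\]
Since $j\le t$ and $\nu_\ell\ge1$, the derivatives of $D_t\Psi_{j,i}$ of orders
$1,\dots,\mu$ are $\lesssim1$. Those of $e$ of orders $0,\dots,\mu$ are at most
$C2^{t(1-\nu_i)}\le C$. The chain and product rules now give
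$\|\nabla^m\chi\|_\infty\lesssim2^{t(m-\nu_i)}$ for $0\le m\le\mu-1$. Using $m=0$
and $m=\mu-1\ge\nu_i$, we get for every level $u$
\[
\|\chi-\Pi_u\chi\|_\infty\lesssim2^{-t\nu_i}\min\{1,2^{(t-u)(\mu-1)}\}\le2^{-u\nu_i}.
\]
So \eqref{eq:regular} holds, and the induction hypothesis applies to
$\chi\circ G_i^J$. There are at most $L(J+1)^2$ such terms and at most $L$
induction steps, so we lose only a power of $\log N$.
\end{proof}

\section{The Pair Norm of a Composition}\label{app:approx}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
We (1) expand each term of Lemma~\ref{lem:split} in mixed differences, (2) cover
each difference by charts, (3) bound its pair norm, and (4) sum. Until the last
step, fix $\ell$ and $j$, and write $d=d_{\ell-1}$ and
$\psi_{\ell,j}=\sum_cw_cB_{j,c}$. Then $|w_c|\lesssim2^{-j\nu_\ell}$.

(1) \emph{Mixed differences.} Put $b_i=\lceil j/\nu_i\rceil$, so that
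$0=b_0\le b_1\le\dots\le b_{\ell-1}\le j$. For a vector $\mathbf t=(t_i)_{i<\ell}$
with $b_i\le t_i\le j$, let
\[
G^{\mathbf t}=f_{\ell-1}^{t_{\ell-1}}\circ\cdots\circ f_1^{t_1},\qquad
I=\{i:t_i>b_i\},\qquad
\Delta_{\mathbf t}\phi=\sum_{S\subset I}(-1)^{|S|}\,\phi\circ G^{\mathbf t-\one_S}.
\]
Telescoping in each coordinate gives
$\psi_{\ell,j}\circ G_\ell^j=\sum_{\mathbf t}\Delta_{\mathbf t}\psi_{\ell,j}$.

Fix $\mathbf t$. Every level that occurs in layer $i$ is at least $b_i$, and
$2^{-b_i\nu_i}\le2^{-j}$. Therefore
\begin{equation}\label{eq:close}
\text{the first $i$ layers of each $G^{\mathbf t-\one_S}$ compose to a map within
$C2^{-j}$ of $f_{i:1}$.}
\end{equation}
Let $\alpha_i=2^{-\nu_i(t_i-b_i)}$, $\alpha=\prod_i\alpha_i$ and
$\Xi=2^{-j\nu_\ell}\alpha$. We claim that
\begin{equation}\label{eq:entries}
|\Delta_{\mathbf t}B_{j,c}(x)|\le C\alpha\,
\one\big[\,|2^jf_{\ell-1:1}(x)-c|\le C\,\big].
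\end{equation}
The indicator comes from \eqref{eq:close}. For the size, \eqref{eq:markov} lets us
write $D_jf_i^{t_i}=D_jf_i^{t_i-1}+\alpha_ie_i$ for $i\in I$, where the derivatives
of $e_i$ of orders $0,\dots,\mu$ are bounded by $C$. In the expression
$B(D_jG^{\mathbf t}(2^jx)-c)$, replace these layers by $D_jf_i^{t_i-1}+\tau_ie_i$.
By the chain rule, the mixed derivative in $(\tau_i)_{i\in I}$ is bounded by $C$ on
$[0,1]^I$. Its integral over $\prod_{i\in I}[0,\alpha_i]$ is
$\Delta_{\mathbf t}B_{j,c}(x)$. This proves \eqref{eq:entries}. In particular,
\[
\|\Delta_{\mathbf t}\psi_{\ell,j}\|_\infty\lesssim\Xi .
\]

(2) \emph{Patches.} Let $z_0=x$ and $z_i=f_i^{t_i}(z_{i-1})$. Let $Q_i$ be the
dyadic cube of side $2^{-t_i}$ that contains $z_{i-1}$. Partition the input space
according to $(Q_i)_{i<\ell}$, and let $P$ be the number of classes that meet
$[0,1]^{d_0}$.

To bound $P$, first count the tuples of coarser cubes, of sides $2^{-b_i}$. The
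maps $f_i^{t_i}$ are $C$-Lipschitz. So given the previous cube, the $i$-th one has
at most $C2^{d_{i-1}(b_i-b_{i-1})}$ possible values. This gives at most
$C2^{jp_\ell}$ coarse tuples. Each has
$\prod_i2^{d_{i-1}(t_i-b_i)}\le\alpha^{-r_{\max}}$ refinements. Thus
\begin{equation}\label{eq:P}
P\le C2^{jp_\ell}\alpha^{-r_{\max}} .
\end{equation}

Each class $U$ is the patch of a chart. Take for $\phi_i^0$ and $\phi_i^1$ the
splines $f_i^{t_i}$ and $f_i^{t_i-1}$, keeping only the B-splines supported within
$C_02^{-t_i}$ of $Q_i$. For large $C_0$, this does not change them on the
$C2^{-j}$-neighborhood of $Q_i$. Induction on $i$ shows that the patch is $U$. By
\eqref{eq:close}, the feature matrix $Z_U$ has the entries
$\one[x_a\in U]\,\Delta_{\mathbf t}B_{j,c}(x_a)$. So the vector of values of
$\Delta_{\mathbf t}\psi_{\ell,j}$ is $\sum_UZ_Uw$.

Let $b=b_{\ell-1}$, $M=2^{jd}$ and $m=2^{(j-b)d}\le2^{jq_\ell}$. The set
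$f_{\ell-1:1}(U\cap[0,1]^{d_0})$ has diameter at most $C2^{-b}$. Assign $U$ to a
dyadic cube of side $2^{-b}$ that meets this set. This sorts the patches into at
most $CM/m$ groups, which do not depend on the sample. By \eqref{eq:entries}, each
group uses at most $Cm$ columns. Let $P_\gamma$ and $N_\gamma$ be the numbers of
patches and of sample points in the group $\gamma$.

(3) \emph{Pair norm.} We show that
\begin{equation}\label{eq:piece}
\E\pair{\Delta_{\mathbf t}\psi_{\ell,j}}\lesssim\Xi\sqrt{N(M+Pm^\theta)} .
\end{equation}
If $\ell=1$ there is a single patch, and Lemma~\ref{lem:share} gives this directly.
Let $\ell>1$.

\emph{With (D).} Let $E_\gamma$ be the number of pairs $a\ne a'$ in the group
$\gamma$ whose images under $f_{\ell-1:1}$ are within $C2^{-j}$ of each other. By
(D),
\[
\E E_\gamma\le CN^22^{-bd}2^{-jd}=CN^2m/M^2 .
\]
Apply Lemma~\ref{lem:share} to $u_\gamma=\sum_{U\in\gamma}Z_Uw$, with $w$ restricted
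to the columns that the group uses. By \eqref{eq:entries},
\[
\pair{u_\gamma}^2\lesssim\Xi^2m\big(N_\gamma+P_\gamma\sqrt{E_\gamma}\big).
\]
The triangle inequality and Cauchy--Schwarz over the groups give
\[
\E\pair{\textstyle\sum_\gamma u_\gamma}^2
\lesssim\Xi^2M\left(N+\frac{PN\sqrt m}{M}\right),
\]
which implies \eqref{eq:piece} with $\theta=\frac12$.

\emph{Without (D).} Let $N_U$ be the number of sample points in $U$. Write
$Z_U=Z_U^++Z_U^-$, where $Z_U^+$ keeps the columns with more than $N_Um^{-2/3}$
non-zero entries. Both matrices belong to $\mathcal Z$.

Each row has at most $C$ non-zero entries, so $Z_U^+$ has at most $Cm^{2/3}$
non-zero columns. Lemma~\ref{lem:share} for a single matrix gives
$\pair{Z_U^+w}^2\lesssim\Xi^2m^{2/3}N_U$. Hence
$\sum_U\pair{Z_U^+w}\lesssim\Xi\sqrt{NPm^{2/3}}$.

Each row of $Z_{U'}^-$ shares a column with at most $CN_Um^{-2/3}$ rows of $Z_U^-$.
So $\|Z_U^-(Z_{U'}^-)^T\|_F^2\le C\alpha^4N_UN_{U'}m^{-2/3}$, and
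Lemma~\ref{lem:share} gives
\[
\pair{\textstyle\sum_{U\in\gamma}Z_U^-w}^2
\lesssim\Xi^2N_\gamma\big(m+P_\gamma m^{2/3}\big).
\]
By Cauchy--Schwarz, the sum of these norms over $\gamma$ is
$\lesssim\Xi\sqrt{N(M+Pm^{2/3})}$. This proves \eqref{eq:piece} with
$\theta=\frac23$.

(4) \emph{Summation.} By \eqref{eq:P} and the definition of $r$,
\[
M=2^{j\nu_\ell r_\ell}\le\Xi^{-r},\qquad
Pm^\theta\le C2^{j\nu_\ell s_\ell(\theta)}\alpha^{-r_{\max}}\le C\,\Xi^{-r}.
\]
So each piece $\Delta_{\mathbf t}\psi_{\ell,j}$ has supremum $\lesssim\Xi$ and
expected pair norm $\lesssim\sqrt N\,\Xi^{1-r/2}$. There are at most $L(J+1)^L$
pieces in total. Let $F$ be the sum of those with $\Xi\ge\epsilon$. Then
$\|F-f\|_\infty\lesssim\epsilon$ by Lemma~\ref{lem:split}. Since $r\ge2$, we also
have $\E\pair F\lesssim\sqrt N\,\epsilon^{1-r/2}$.
\end{proof}

\section{Compositions that Encode a Hyperclique}\label{app:hard}

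Fix $\ell$ and $r$ as in Theorem~\ref{thm:lower}. Let $d=d_{\ell-1}$ and
$e_i=d_{i-1}-d_i$. Split the input as $x=(v,u_{\ell-1},\dots,u_1)$, with
$v\in\R^d$ and $u_i\in\R^{e_i}$. Let $w_i=u_i$ for $i<\ell-1$, let
$w_{\ell-1}=(v,u_{\ell-1})$, and let $n_i$ be the dimension of $w_i$. Then
$\sum_{i<\ell}n_i/\nu_i=p_\ell$, and (T) gives $n_i\le(\nu_i-1)e_i$.

The construction has two integer parameters: a large fixed $H$, and a base
$\beta\to\infty$. From now on constants may depend on $H$. Put
\begin{gather*}
\kappa=\beta-2,\qquad K=\lfloor\beta^{1+1/H}\rfloor,\qquad
J_i=\lfloor H/\nu_i\rfloor-3,\qquad\Lambda_i=\lceil K^{n_i/e_i}\rceil,\\
T=\left\lfloor\frac{d\,(H-J_{\ell-1}-1)}{2+1/H}\right\rfloor,\qquad
k=T+\sum_{i<\ell}n_iJ_i,\qquad
\epsilon=\beta^{-H\nu_\ell-2},\qquad\eta=\epsilon\,\kappa^{-k/2}.
\end{gather*}
As $H\to\infty$ we have $k/H\to p_\ell+q_\ell/2=\nu_\ell s_\ell$. Since $r<s_\ell$,
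we can fix $H$ so that all $J_i\ge1$ and $k\ge r(H\nu_\ell+2)+3$. Then
\begin{equation}\label{eq:eta}
\eta^2\le C\beta^{-3}\epsilon^{2+r}.
\end{equation}

Write $[\kappa]=\{1,\dots,\kappa\}$, and let $\mathcal A=([\kappa]\times[K])^k$. A
\emph{secret} $\zeta$ is a list of $k$ maps $[\kappa]\to[K]$. Let
$S_\zeta\subset\mathcal A$ be the product of their graphs, so that
$|S_\zeta|=\kappa^k$.

\begin{lem}\label{lem:hard}
For large $\beta$ there are a distribution $\pi$, a function $f_0$ and functions
$(\phi_a)_{a\in\mathcal A}$ with the following properties on the support of $\pi$.

(i) We have $\sum_a\phi_a^2\le2|\mathcal A|$ and
$|\langle\phi_a,\phi_{a'}\rangle_\pi-\one[a=a']|\le|\mathcal A|^{-2}$.

(ii) For every secret, $F_\zeta=\eta\sum_{a\in S_\zeta}\phi_a$ satisfies
$|F_\zeta|\le\beta\epsilon$, and $f_0+F_\zeta$ coincides with a member of
$\mathcal F$ for which (D) holds.

A randomized algorithm constructs these objects with success probability $1-o(1)$.
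Construction, evaluation and sampling from $\pi$ take time polynomial in $\beta$.
\end{lem}

\begin{proof}
(1) \emph{Indices.} Name $\sum_in_iJ_i$ of the $k$ factors of $\mathcal A$ by the
triples $(i,j,c)$ with $i<\ell$, $1\le j\le J_i$ and $1\le c\le n_i$. In such a
factor, an index $a\in\mathcal A$ has a \emph{digit} in $[\kappa]$ and a
\emph{label} in $[K]$. The index determines three things.
\begin{itemize}
\item A \emph{box}: the set of $x$ such that, for all $(i,j,c)$, the $j$-th
base-$\beta$ digit of the $c$-th coordinate of $w_i$ is the given digit. Its sides
have length $\beta^{-J_i}$ in the coordinates of $w_i$. There are
$P=\kappa^{k-T}$ boxes.
\item Vectors $\xi_{i,j}\in\{0,\dots,\Lambda_i-1\}^{e_i}$. They are obtained from
the labels at $(i,j,1),\dots,(i,j,n_i)$ by a fixed injection, which exists because
$K^{n_i}\le\Lambda_i^{e_i}$.
\item A frequency $\omega\in\beta^{J_{\ell-1}+1}\Z^d\cap[\beta^H,2\beta^H)^d$. It
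is obtained from the other $T$ factors by a fixed injection, which exists because
$(\kappa K)^T\le\beta^{d(H-J_{\ell-1}-1)}$.
\end{itemize}

Fix a $C^\infty$ probability density on $[\frac14,\frac34]^{d_0}$. The distribution
$\pi$ picks a box uniformly, and then a point from this density rescaled to the
box. For large $\beta$, the density of $\pi$ is bounded by a constant that depends
only on $d_0$.

Let $[u]_j$ denote $u$ truncated after $j$ digits. Draw independent uniform signs
$\rho_\omega$, one for each frequency, and set
\begin{gather*}
\phi_a=\rho_\omega\sqrt{2P}\;\one_{\mathrm{box}(a)}\cos\Theta_a,\\
\Theta_a(x)=\langle\omega,v\rangle+\omega_1\sum_{i<\ell}\sum_{j=1}^{J_i}
\beta^{J_i+1-H}\Lambda_i^{J_i-j}\big\langle\xi_{i,j},\,u_i-[u_i]_j\big\rangle .
\end{gather*}

(2) \emph{Proof of (i).} Each box belongs to $|\mathcal A|/P$ indices, which gives
the first bound. Functions with different boxes are orthogonal. On its box,
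$\Theta_a$ is affine.

Let $a\ne a'$ have the same box. If $\omega\ne\omega'$, then
$\Theta_a-\Theta_{a'}$ has slope at least $\beta^{J_{\ell-1}+1}$ in absolute value
in a coordinate of $v$. If $\omega=\omega'$, then for some $i$ it has slope at least
$\beta^{J_i+1}$ in a coordinate of $u_i$, because $\omega_1\ge\beta^H$ and
expansions in base $\Lambda_i$ are unique. The sum $\Theta_a+\Theta_{a'}$ has slope
at least $\beta^H$ in $v_1$, and this also holds for $a=a'$.

In every case, the slope times the side of the box is at least $\beta$. The Fourier
transform of the fixed density decays faster than any power, and $|\mathcal A|$ is
polynomial in $\beta$. The second bound follows from
$2\cos s\cos t=\cos(s-t)+\cos(s+t)$.

(3) \emph{The inner maps.} Fix $\zeta$ and $i<\ell$. Consider the $\beta$-adic cubes
$Q\subset[0,1]^{n_i}$ of side $\beta^{-j}$, $1\le j\le J_i$, all of whose digits lie
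in $[\kappa]$. Apply the maps $\zeta_{i,j,c}$ to the $j$-th digits of $Q$. This
gives $n_i$ labels, and hence a vector $\xi_Q$ as in step (1).

Let $\chi_Q$ be a smooth cutoff supported inside $Q$, equal to one at distance at
least $\beta^{-j-1}$ from its boundary, with
$\|\nabla^m\chi_Q\|_\infty\le C\beta^{(j+1)m}$. Define
\[
\gamma_i(w_i)=\sum_{j=1}^{J_i}\beta^{J_i+1-H}\Lambda_i^{J_i-j}
\sum_{Q\text{ of side }\beta^{-j}}\chi_Q(w_i)\,
\big\langle\xi_Q,\,u_i-[u_i]_j\big\rangle .
\]
Since $n_i/e_i\le\nu_i-1$ and $J_i\le H$, we have
$\Lambda_i^{J_i-j+1}\le C\beta^{(\nu_i-1)(J_i-j+2)}$. The cubes of one level are
disjoint. So the $C^{\nu_i}$ norm of the $j$-th term is at most
\[
C\beta^{J_i+1-H}\Lambda_i^{J_i-j+1}\beta^{-j}\beta^{(j+1)\nu_i}
\le C\beta^{\nu_i(J_i+3)-H-1}\le C/\beta .
\]
(For non-integer $\nu_i$, interpolate between the bounds of integer order.) For
$i<\ell-1$ we have $\Lambda_i=K$, and $\nu_{\ell-1}\ge3$ gives
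$2J_i+J_{\ell-1}\le H-9$. Hence
\begin{equation}\label{eq:small}
\|\gamma_i\|_\infty\le C\beta^{2J_i+1-H}\le C\beta^{-J_{\ell-1}-8}\qquad(i<\ell-1).
\end{equation}
Let $f_i$ add $\gamma_i(w_i)$ to the first coordinate of $v$ and drop the block
$u_i$.

(4) \emph{The outer map.} The last $T$ maps of $\zeta$ select a set $\Omega$ of
$\kappa^T$ frequencies. Let
\[
h(z)=\epsilon\sqrt{2/|\Omega|}\sum_{\omega\in\Omega}\rho_\omega
\cos\langle\omega,z\rangle .
\]
By Hoeffding's inequality, $|h(z)|>\beta\epsilon/2$ has probability at most
$2e^{-\beta^2/16}$. Take a union bound over a fine grid of polynomial size in
$[0,2\pi]^d$, and over the $K^{\kappa T}=e^{O(\beta\log\beta)}$ choices of $\Omega$.
With probability $1-o(1)$, we get $\|h\|_\infty\le\beta\epsilon$ for all secrets at
once. Bernstein's inequality for trigonometric polynomials then gives
$\|h\|_{C^{\nu_\ell}}\le C\beta^{H\nu_\ell+1}\epsilon=C/\beta$.

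If $\ell=L$, take $f_L=h$ and $f_0=0$. If $\ell<L$, then $d>d_\ell\ge1$. In this
case take $f_\ell(z)=(z_d+h(z),z_1,\dots,z_{d_\ell-1})$, let the later layers keep
their first coordinates, and put $f_0(x)=v_d$.

Each layer before the last one is the identity plus a $C/\beta$-Lipschitz map of
size $C/\beta$, followed by a selection of coordinates. So (D) holds with a bound
that depends only on $d_0$. Multiply the layers by fixed cutoffs equal to one on the
relevant bounded sets. The composition then belongs to $\mathcal F$.

(5) \emph{Proof of (ii).} Let $x$ be in the support of $\pi$. By \eqref{eq:small},
the layers $i<\ell-1$ move $v$ too little to take it out of its box, or within
$\beta^{-J_{\ell-1}-1}$ of the boundary of the box. The digits $0$ and $\beta-1$ do
not occur. So in every layer, each cutoff $\chi_Q$ whose cube contains the point
equals one there. The argument of $h$ is therefore
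$z=v+(\sum_i\gamma_i,0,\dots,0)$, and $\langle\omega,z\rangle=\Theta_a(x)$ for the
unique $a\in S_\zeta$ with this box and the frequency $\omega\in\Omega$. Since
$\eta\sqrt P=\epsilon/\sqrt{|\Omega|}$, we conclude that $h(z)=F_\zeta(x)$.
\end{proof}

Property (i) implies that, for any two secrets,
\begin{equation}\label{eq:overlap}
\Big|\langle F_\zeta,F_{\zeta'}\rangle_\pi-\eta^2|S_\zeta\cap S_{\zeta'}|\Big|
\le\eta^2 .
\end{equation}
In particular $\|F_\zeta\|_\pi^2=(1+o(1))\epsilon^2$.

\section{Computational Lower Bounds}\label{app:lower}

The function $f_0$ does not depend on the secret. We can add it to the labels and
subtract it from the estimate, so we omit it below.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(1)]
Suppose that a polynomial-time estimator satisfies \eqref{eq:rate}. We build a test
for $k$-uniform hypergraphs with $k\kappa$ parts of size $K$. As is usual in such
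reductions, we treat real numbers as exact; see \citet{MW15} for the discretization.

(1) \emph{From hyperedges to Gaussians.} Split the parts into $k$ groups of $\kappa$
parts. The sets with one vertex in each group are indexed by $\mathcal A$. Let $X_a$
indicate whether $a$ is a hyperedge. Under the alternative, $X_a=1$ on $S=S_\zeta$
for a uniform secret, and the other entries are fair bits. Under the null the same
holds with $S=\emptyset$.

Let $\varphi_0$ and $\varphi_1$ be the densities of $\mathcal N(0,1)$ and
$\mathcal N(1/\beta,1)$. The function $\tilde\varphi=\min\{\varphi_1,2\varphi_0\}$
has integral $1-e^{-\Omega(\beta^2)}$. By rejection sampling, draw $Y_a$ with density
proportional to $\tilde\varphi$ if $X_a=1$, and to $2\varphi_0-\tilde\varphi$
otherwise. Then $Y$ is within total variation $o(1)$ of
$\mathcal N(\beta^{-1}\one_S,\mathrm{Id})$.

(2) \emph{From Gaussians to regression data.} Let
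$N=\lceil|\mathcal A|^3\eta^{-2}\rceil$ and $\sigma^2=4N\eta^2\beta^2$. Then $N$ is
polynomial in $\beta$, and $1\le\sigma^2\le N$. Draw $x_1,\dots,x_{2N}$ from $\pi$,
and let $\Phi_{t,a}=\phi_a(x_t)$. By Lemma~\ref{lem:hard}(i),
\[
\E\left\|\frac{\Phi^T\Phi}{2N}-\mathrm{Id}\right\|_F^2
\le\frac{2|\mathcal A|^2}N+|\mathcal A|^{-2}=o(1).
\]
So $\eta^2\beta^2\Phi\Phi^T\preceq\sigma^2\mathrm{Id}$ with probability $1-o(1)$. On
this event, set
\[
y=\eta\beta\,\Phi Y+\mathcal N\big(0,\ \sigma^2\mathrm{Id}-\eta^2\beta^2\Phi\Phi^T\big).
\]
Up to total variation $o(1)$, the pairs $(x_t,y_t)$ form a regression sample with
independent $\mathcal N(0,\sigma^2)$ noise. The regression function is $F_\zeta$
under the alternative and zero under the null.

(3) \emph{The test.} Train the estimator on the first $N$ pairs. Let $\hat u\in\R^N$
be its predictions at the other $N$ inputs, and let $y'$ be their labels. Compute
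\[
W=\frac{\langle\hat u,y'\rangle}{\sigma\|\hat u\|_2},
\]
with $W=0$ if $\hat u=0$. Reject the null if $W>\beta^{1/4}$. Under the null, $W$ is
standard normal or zero, so the test errs with probability $o(1)$.

Under the alternative, let $u=(F_\zeta(x_t))_{t>N}$. Since
$|F_\zeta|\le\beta\epsilon$, Chebyshev's inequality gives
$\|u\|_2^2\ge N\epsilon^2/2$ with probability $1-o(1)$. By \eqref{eq:eta},
$\sigma^2/N\le C\epsilon^{2+r}/\beta$. So \eqref{eq:rate} gives
$\E\|\hat u-u\|_2^2=o(N\epsilon^2)$, and $\|\hat u-u\|_2\le\|u\|_2/2$ with
probability $1-o(1)$. Then $W$ is a standard normal variable plus
\[
\frac{\langle\hat u,u\rangle}{\sigma\|\hat u\|_2}\ge\frac{\|u\|_2}{3\sigma}
\ge\frac{\kappa^{k/2}}{9\beta}.
\]
Since $k\ge3$, this is at least of order $\beta^{1/2}$. The test again errs with
probability $o(1)$, which contradicts the HPC Conjecture.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(2)]
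Given $N$, take the smallest $\beta$ with $\epsilon^{-2-r}\ge N$. Then
$\epsilon^2\ge N^{-2/(2+r)}/C$, and \eqref{eq:eta} gives $N\eta^2\le C\beta^{-3}$.
Fix the objects of Lemma~\ref{lem:hard}, and let $F=F_\zeta$ for a uniform secret.
Let the labels $y_t\in\{\pm1\}$ have conditional means $F_t=F(x_t)$, and let $x_0$
be the test point. The noise is bounded by $2$, so $\sigma=1$ is admissible.

(1) \emph{Reduction to cumulants.} This step is the argument of \citet{SW22}.
Condition on the inputs. The estimator is a multilinear polynomial
$\hat f=\sum_{|A|\le D}c_Ay^A$, where $A$ ranges over subsets of $[N]$. Let $\cum_A$
be the joint cumulant of $F_0$ and $(F_t)_{t\in A}$. These cumulants satisfy
$\E[F_0F^A]=\sum_{A'\subset A}\cum_{A'}\,\E F^{A\setminus A'}$. With
$g_{A'}=\sum_{A\supset A'}c_A\,\E F^{A\setminus A'}$, we get
\[
\E[\hat fF_0]=\sum_{|A|\le D}\cum_A\,g_A .
\]

Generate $y_t$ as follows. With probability $\frac12$ it equals an independent
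uniform sign $\tau_t$. Otherwise it is a sign with mean $2F_t$. Then
$\E[\hat f\mid\tau]=\sum_A2^{-|A|}g_A\tau^A$, so Jensen's inequality gives
$\E\hat f^2\ge\sum_A4^{-|A|}g_A^2$. Expanding $\E(\hat f-F_0)^2$ and minimizing over
each $g_A$ yields
\begin{equation}\label{eq:SW}
\E(\hat f-F_0)^2\ge\E F_0^2-\sum_{|A|\le D}4^{|A|}\cum_A^2 .
\end{equation}

(2) \emph{Bounding the cumulants.} For independent secrets,
$|S_\zeta\cap S_{\zeta'}|$ is a product of $k$ independent binomial variables with
mean $\kappa/K\le1$. Each of them has $m$-th moment at most $m^m$. By
\eqref{eq:overlap},
\[
\E_{x_1,\dots,x_m}\Big(\E_\zeta\prod_{t\le m}F_\zeta(x_t)\Big)^2
=\E\,\langle F_\zeta,F_{\zeta'}\rangle_\pi^m\le(2\eta^2m^k)^m .
\]
A cumulant of $m$ variables is a sum over at most $m^m$ partitions. Each term is a
product of moments over the blocks, with a coefficient of size at most $m^m$.
Distinct blocks involve independent inputs. Hence, for $|A|\le D$,
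\[
\E_x\,\cum_A^2\le b^{|A|+1},\qquad b=2\eta^2(D+1)^{k+4}.
\]

Choose $c$ so that $D\le N^c$ implies $(D+1)^{k+4}\le\beta$ for large $N$. Then
$4Nb=O(\beta^{-2})$. Averaging \eqref{eq:SW} over the inputs gives
\[
\E_\zeta\,\mathcal L(\hat f)\ge(1-o(1))\epsilon^2-b\sum_{t\ge0}(4Nb)^t
=(1-o(1))\epsilon^2 .
\]
So the error is at least $\epsilon^2/2$ for some secret. Decreasing $c$ if
necessary completes the proof.
\end{proof}

\end{document}
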